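# The cost of hiding large distances perfectly from a third party

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure modular hashing lets a third party estimate the distance between two private signals when they are close, and tells it very little when they are far apart. The length of these hashes does not depend on the dimension $N$ of the signals. We ask what it costs to replace "very little" by "nothing": distances up to $T$ must be estimated, while the joint distribution of the two hashes must be exactly the same for all pairs of signals in $\mathbb R^N$ more than $cT$ apart.

For a shared secret key that is used once, and for every fixed $c>1$, we prove that the shorter hash needs
$$\Big(\log_2\frac{c^2+1}{c^2-1}+o(1)\Big)N\ \text{ bits.}$$
This rate can be approached arbitrarily closely while the other hash has polynomial length. If both parties must use the same hash function, the optimal length is $\Theta(1+N/c^2)$, for fixed precision and $c$ bounded away from 1. Interaction does not improve this order. The lower bounds come from smoothing the third party's decision with Gaussian noise of complex variance.

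## 1. Introduction

Alice and Bob hold signals $x_1,x_2\in\mathbb R^N$ and share a secret key. Each sends a hash to a third party, Charlie. If the signals are close, Charlie should be able to estimate $\|x_1-x_2\|$. If they are far apart, he should learn nothing beyond that fact.

Jimenez and Raj [1], building on [2], proposed the modular hash
$$Q_{k,A,U}(x)=\lfloor Ax+U\rfloor \bmod k$$
for this task, with $A$ Gaussian and $U$ uniform on $[0,k)^M$. The mean Lee distance between two hashes follows the Euclidean distance up to a threshold and then saturates, and the number $M$ of components does not depend on $N$. The saturation is only approximate, however. The expected Lee distance in [1, Theorem 2] is strictly increasing, so no two distances give Charlie the same distribution.

Related constructions also leave a small leak. These include universal embeddings [3, 4], secure locality-sensitive hashing [5] and distance-sensitive hashing [6]. Private approximation protocols [7] achieve polylogarithmic communication under computational assumptions. The communication model itself is due to Feige, Kilian and Naor [8]. They, and later Data, Prabhakaran and Prabhakaran [9], proved lower bounds for perfectly secure exact computation over finite domains. Those bounds do not cover our setting, where the estimate is approximate, may fail with constant probability, and is not required at intermediate distances.

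When both parties use the same hash function, classical results suggest an obstruction. The covariance of any statistic of the hash is then a positive definite kernel. A nonzero continuous radial kernel that is positive definite in every dimension cannot have compact support [10], and compactly supported ones in a fixed dimension are studied in [11]. For two different hash functions there is no positive definiteness.

In this paper we determine the cost of perfect hiding. With a hiding radius $c$ times the estimation radius, the shorter hash needs asymptotically $\log_2\frac{c^2+1}{c^2-1}$ bits per dimension, and this constant is sharp. Thus, for fixed $c$, no scheme has both perfect hiding and a length independent of the dimension. We also show that for large $c$ the modular hash reaches the optimal order after two changes: a different distribution for $A$, and compression to a syndrome.

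Throughout, the key is used for one comparison, its length is not counted, and privacy is against Charlie. Section 2 states the results and describes the lower bound. Section 3 gives the protocol with optimal rate, and Section 4 gives protocols in which both hashes are short. Section 5 concludes. All proofs are in the Appendix.

## 2. Limits of Perfect Hiding

### 2.1 Perfectly Hiding Schemes

A *scheme* consists of a random key, two hash functions $h_1,h_2$, and a decision rule for Charlie. The key includes any private coins, and the hashes are jointly measurable in the key and the signal. Charlie sees only $(h_1(x_1),h_2(x_2))$, and outputs either a number or the word *far*. A hash has $b$ bits if it takes values in a fixed set of size at most $2^b$. We write $D=cT$.

**Definition:** A scheme is *perfectly hiding beyond $D$* if $(h_1(x_1),h_2(x_2))$ has the same distribution for all pairs with $\|x_1-x_2\|>D$. It *detects up to $T$* if the probability of *far* is at least $2/3$ for those pairs, and at most $1/3$ when $\|x_1-x_2\|\le T$.

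Our lower bounds assume only these two properties. Our constructions have the following stronger ones.

**Definition:** For $0<\epsilon\le 1/3$, a scheme is a *$(T,D,\epsilon)$-estimator* if

1. each hash is uniformly distributed, and the two are independent whenever $\|x_1-x_2\|>D$;
2. their joint distribution depends only on $\|x_1-x_2\|$;
3. with probability at least $1-\epsilon$, the output is *far* if $\|x_1-x_2\|>D$, and is within $\epsilon T$ of $\|x_1-x_2\|$ if $\|x_1-x_2\|\le T$.

### 2.2 The Optimal Rate

**Theorem 1.** Fix $c>1$ and $0<\epsilon\le1/3$, and let $\mathcal R(c)=\log_2\frac{c^2+1}{c^2-1}$. The following hold for all sufficiently large $N$.

(a) In every scheme that is perfectly hiding beyond $cT$ and detects up to $T$, each hash has at least $(\mathcal R(c)-\epsilon)N$ bits, however long the other is.

(b) There is a $(T,cT,\epsilon)$-estimator in which Alice's hash has at most $(\mathcal R(c)+\epsilon)N$ bits and Bob's has $N^{O_{c,\epsilon}(1)}$ bits.

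For instance, one bit per dimension corresponds to the hiding radius $\sqrt3\,T$.

Part (a) follows from an inequality that holds in every dimension. For a perfectly hiding scheme, let $\varphi(x_1,x_2)$ be the probability that Charlie does not output *far*, minus the common value of this probability on pairs more than $D$ apart. Let $X$ be uniform in the ball $E$ of radius $2ND$ about the origin.

**Theorem 2.** Suppose that a scheme is perfectly hiding beyond $D$ and that Alice's hash has $b\ge1$ bits. Put
$$R=\frac{b\ln 2}{N},\qquad r_0=D\sqrt{\tanh(R/2)} .$$
For $r>r_0$, let $Z\sim\mathcal N(0,\frac{r^2}{N}I)$ be independent of $X$, and define $\xi$ by $\sinh\xi=(r/r_0)^2\sinh R$. Then
$$\big|\mathbb E\,\varphi(X,X+Z)\big|\le\sqrt2\,\exp\left(-\frac N2\int_R^\xi\Big(1-\frac{\sinh t}{\sinh\xi}\Big)dt\right).$$

Thus hiding beyond $D$ forces Charlie's average advantage to be exponentially small already beyond $r_0$. Solving $r_0=T$ gives the rate $\mathcal R(c)$.

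The proof treats the variance of $Z$ as a complex variable. A short hash limits the growth of the expectation in the right half-plane. Perfect hiding allows it to be continued to the left half-plane. The maximum principle combines these two facts. The first rests on the following estimate, where $K_s$ is convolution with $\gamma_s(z)=(2\pi s)^{-N/2}e^{-\|z\|^2/(2s)}$.

**Proposition 1.** Let $R>0$, $\operatorname{Re}s>0$ and $\theta=\arg s\ne0$. There are conjugate exponents $1<p<2<q$ such that
$$e^{NR/q}\,\|K_s\|_{p\to p}\le\exp\Big(\frac N2\big[R-\operatorname{arsinh}(\cos\theta\,\sinh R)\big]\Big).$$

This is a convenient form of the known sharp bounds for complex Gaussian kernels [12, 13, 14]. We derive it from Lieb's theorem [14].

### 2.3 Equal Hash Functions and Interaction

**Theorem 3.** Let $N\ge1$ and $c>1$.

(a) Consider an interactive protocol, with any shared randomness, in which Alice sends and receives at most $b$ bits in total and Bob or Charlie gives the output. Suppose the probability of *far* has one common value, at least $2/3$, on all pairs more than $cT$ apart, and is at most $1/3$ on pairs at most $T$ apart. Then
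$$b\ge \frac{N}{7c^2}-5 .$$

(b) If $0<\epsilon\le1/3$ and $c\ge1+\epsilon$, there is a $(T,cT,\epsilon)$-estimator with $h_1=h_2$ whose hashes have $O_\epsilon(1+N/c^2)$ bits.

In particular, hashes whose length does not depend on $N$ can hide perfectly only beyond a radius of order $T\sqrt N$, and this order is attained.

## 3. Protocol with Optimal Rate

The protocol combines Wyner–Ziv binning [15], quantization by random balls [16], and a one-time-padded table as in [8]. Let $R=\ln\frac{c^2+1}{c^2-1}+\frac\epsilon4$, and put
$$\rho_1=\frac{D}{1+e^R},\qquad \rho_2=e^R\rho_1 .$$
These radii satisfy
$$\rho_1+\rho_2=D,\qquad \rho_2^2-\rho_1^2=D^2\tanh(R/2)>T^2. \tag{1}$$

Alice will name a random point within $\rho_1$ of her signal, and Bob will list the points within $\rho_2$ of his. By the first relation, the two balls are disjoint for distant signals. By the second, Bob's ball almost always contains Alice's point for close signals, since in high dimension her displacement is nearly orthogonal to $x_1-x_2$.

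To keep Bob's list short we work in blocks. For a large constant $C=C(c,\epsilon)$, let
$$d=\lceil C\ln N\rceil,\qquad m=\lceil N/d\rceil,\qquad L=\lceil N^3e^{dR}\rceil .$$

**Input:** Alice has $x_1$ and Bob has $x_2$, both extended by zeros to $\mathbb R^{md}$.

**Output:** Charlie obtains an estimate of $\|x_1-x_2\|$, or *far*.

**Protocol:**

1. Alice and Bob share the following independent objects:
   - a uniformly random orthogonal matrix $O$;
   - shares $\sigma_1,\dots,\sigma_m\in\mathbb Z_N$, uniform subject to $\sum_i\sigma_i=0$;
   - Poisson processes $\Pi_1,\dots,\Pi_m$ on $\mathbb R^d$, with a mean of $N$ points per ball of radius $\rho_1$. Each point $z$ carries three independent uniform marks: a priority in $[0,1]$, an address in $\{1,\dots,L\}$, and $\operatorname{pad}(z)\in\mathbb Z_N$.
2. They split $\sqrt m\,Ox_1$ and $\sqrt m\,Ox_2$ into blocks $x_{1i},x_{2i}\in\mathbb R^d$, for $1\le i\le m$.
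3. For each $i$, Alice takes the point of $\Pi_i$ with highest priority within $\rho_1$ of $x_{1i}$. She sends its address $a_i$ and pad $p_i$, or fresh uniform values if there is no such point.
4. For each $i$, Bob sends a table $t_i\in\mathbb Z_N^L$. If exactly one point $z\in\Pi_i$ within $\rho_2$ of $x_{2i}$ has address $a$, he sets
$$t_i[a]=\operatorname{pad}(z)+\sigma_i+v_i(z),$$
where $v_1(z)=\lfloor\sqrt N\,\|z-x_{21}\|^2/\rho_2^2\rfloor$ and $v_i=0$ for $i>1$. All other entries are fresh and uniform.
5. Charlie computes $S=\sum_i(t_i[a_i]-p_i)\bmod N$. If $S>\sqrt N$ he outputs *far*. Otherwise he outputs $\max(0,\rho_2^2S/\sqrt N-\rho_1^2)^{1/2}$.

For distant signals, every rotation leaves at least one block in which the balls are disjoint. The share of that block is then missing, and this hides all the other blocks. We prove in the Appendix that the protocol satisfies Theorem 1(b).

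## 4. Protocols with Two Short Hashes

The two protocols of this section give Theorem 3(b). In both, the parties send syndromes of a public linear code and Charlie decodes their difference, an idea from Körner–Marton coding [17] and secure sketches [18]. We scale the signals so that $T=1$.

### 4.1 Modular Hashing with a Band-Limited Projection

Let $k$ be a prime larger than $2^{14}$ and let $M\le N$ be even. The Lee weight of $v\in\mathbb Z_k^M$ is $\sum_j\min(v_j,k-v_j)$. Fix a matrix $H\in\mathbb Z_k^{M/2\times M}$ with the following property:
$$\text{every nonzero } v\in\ker H,\text{ and every } H^\top w \text{ with } w\neq0,\text{ has Lee weight}>4M. \tag{2}$$
We show in the Appendix that such a matrix exists.

Let $g(x)=\max(0,1-\|x\|^2)^N$, and let $Y\in\mathbb R^N$ have density proportional to $|\hat g|^2$, where $\hat g(y)=\int g(x)e^{-i\langle x,y\rangle}dx$. The characteristic function of $Y$ is $g*g/\|g\|_2^2$, which vanishes outside the ball of radius 2. As in Schuchman's condition for dither [19], these zeros will give exact uniformity.

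**Protocol:**

1. The key consists of $U$, uniform on $[0,k)^M$, and
$$A=\sqrt{\tfrac{2\pi}{5N}}\,\|Y\|\,P,$$
where $P$ is a uniformly random $M\times N$ matrix with orthonormal rows. The variables $U,Y,P$ are independent.
2. Alice and Bob send $HQ_{k,A,U}(x_1)$ and $HQ_{k,A,U}(x_2)$.
3. Charlie looks for a vector $v$ of Lee weight at most $2M$ such that $Hv$ is the difference of the hashes. He outputs its Lee weight divided by $M$, or *far* if there is none.

When decoding succeeds, the output is exactly the mean Lee distance of [1].

**Proposition 2.** For every $0<\epsilon\le1/3$ there are $k$ and $M_0$ such that this protocol is a $(1,c,\epsilon)$-estimator for every even $M$ with $\max(M_0,k^2N/c^2)\le M\le N$.

### 4.2 Narrow Gaps

Proposition 2 requires $c$ to be large. For $c$ close to 1 we use projections that represent all distances simultaneously, as in uniform hyperplane tessellations [20].

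Let $D=1+\epsilon$ and $\psi(r)=\mathbb E\min(1,r|G|)$, where $G\sim\mathcal N(0,1)$. For a large integer $B$, take a prime $k\ge4^B$ and put
$$M=100B^2N,\qquad n=BM,\qquad \tau=\lceil n\psi(D)\rceil-2M .$$
Fix $H\in\mathbb Z_k^{(\tau-M)\times n}$ in which every set of $\tau$ columns has rank $\tau-M$.

**Protocol:**

1. The key contains standard Gaussian vectors $a_1,\dots,a_M\in\mathbb R^N$, drawn independently and then conditioned on
$$\sup_{\|z\|\le D}\Big|\frac1M\sum_{i}\min(1,|\langle a_i,z\rangle|)-\psi(\|z\|)\Big|\le\frac1B . \tag{3}$$
It also contains independent uniform dithers $u_i\in[0,1)$ and independent uniformly random functions $f_{ij}:\mathbb Z\to\mathbb Z_k$, for $1\le i\le M$ and $1\le j\le B$.
2. A party holding $x$ forms the vector with the $n$ entries $f_{ij}(\lfloor\langle a_i,x\rangle+u_i+j/B\rfloor)$, and sends its product with $H$.
3. Charlie finds the least number $W$ of columns of $H$ whose span contains the difference of the hashes. He takes the $\hat r\in[0,D]$ that minimizes $|\psi(\hat r)-W/n|$. He outputs $\hat r$ if $\hat r\le1+\epsilon/2$, and *far* otherwise.

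**Proposition 3.** For every $0<\epsilon\le1/3$ there are $B$ and $k$ such that, for all $N$, this protocol is well defined and is a $(1,1+\epsilon,\epsilon)$-estimator with $O_\epsilon(N)$ bits.

## 5. Conclusions

Modular hashes can have a length independent of the dimension only because they tolerate a small leak at large distances. Removing that leak beyond $cT$ costs the shorter hash asymptotically $\log_2\frac{c^2+1}{c^2-1}$ bits per dimension. For fixed precision and $c$ bounded away from 1, both parties can reach the optimal order with the same hash function.

Several questions remain. Can both hashes have the optimal rate at once? Can interaction improve the constant? Our keys are long, and the decoders of Section 4 use exhaustive search. Can the same lengths be reached with short keys and efficient algorithms?

## 6. Appendix - Proofs

**Proposition 1.** *For some conjugate $1<p<2<q$, we have $e^{NR/q}\|K_s\|_{p\to p}\le e^{N(R-f(R))/2}$, where $f(t)=\operatorname{arsinh}(\cos\theta\sinh t)$.*

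**Proof.** We use the following case of Lieb's theorem [14, Theorem 4.1]. Suppose an integral operator on $\mathbb R$ has kernel $e^{-\mathcal Q(x,y)}$, where $\mathcal Q$ is a complex quadratic form with nonnegative real part, and let $1<p\le2$. Then its $L^p\to L^p$ norm equals the supremum of the ratio of norms over the inputs $e^{-\zeta x^2}$ with $\operatorname{Re}\zeta>0$.

Since
$$f'(t)^2=1-\frac{\sin^2\theta}{1+\cos^2\theta\sinh^2t},$$
the function $f$ is convex on $[0,\infty)$, and $\mu=f'(R)$ lies in $(0,1)$. Take $1/p=(1+\mu)/2$ and $1/q=(1-\mu)/2$.

First let $N=1$. The inputs in Lieb's theorem are multiples of $\gamma_a$ with $\operatorname{Re}a>0$, and $K_s\gamma_a=\gamma_{a'}$ with $a'=a+s$. Put $v=1/\operatorname{Re}(1/a)=|a|^2/\operatorname{Re}a$, and define $v'$ from $a'$ in the same way. For a constant $C_p$,
$$\|\gamma_a\|_p^2=C_p\,|a|^{-1}v^{1/p}=C_p\,(\operatorname{Re}a)^{-1/2}v^{\mu/2}.$$
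Hence $\|\gamma_{a'}\|_p^2/\|\gamma_a\|_p^2=e^{\mu t-\alpha}$, where $e^{2t}=v'/v$ and $e^{2\alpha}=\operatorname{Re}a'/\operatorname{Re}a$. Moreover,
$$2|\sinh t|=\Big|\frac1v-\frac1{v'}\Big|\sqrt{vv'}\le\Big|\frac1a-\frac1{a'}\Big|\sqrt{vv'}=\frac{|s|}{\sqrt{\operatorname{Re}a\operatorname{Re}a'}}=\frac{2\sinh\alpha}{\cos\theta}.$$
Thus $\alpha\ge f(|t|)$, and convexity gives
$$\mu t-\alpha\le\mu|t|-f(|t|)\le\mu R-f(R).$$
By Lieb's theorem the one-dimensional norm is at most $e^{(\mu R-f(R))/2}$.

In dimension $N$ we apply this bound one coordinate at a time and obtain $e^{N(\mu R-f(R))/2}$. Multiplying by $e^{NR/q}=e^{NR(1-\mu)/2}$ gives the result. $\square$

**Theorem 2.** *For $r>r_0$, we have $|\mathbb E\varphi(X,X+Z)|\le\sqrt2\exp\big(-\frac N2\int_R^\xi(1-\frac{\sinh t}{\sinh\xi})dt\big)$.*

**Proof.** The function $\bar\varphi(z)=\mathbb E\varphi(X,X+z)$ is bounded by 1 and vanishes for $\|z\|>D$. Therefore
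$$I(w)=\int\bar\varphi(z)\,e^{-w\|z\|^2/2}\,dz$$
is entire. For complex $s\neq0$ put $F(s)=|2\pi s|^{-N/2}|I(1/s)|$. We must bound $F(r^2/N)$.

*Step 1: the right half-plane.* Let $E'$ be the ball of radius $(2N+1)D$ about the origin, so that $|E'|\le2|E|$. For $\operatorname{Re}s>0$,
$$F(s)=\frac1{|E|}\Big|\int_E\int_{E'}\varphi(x,y)\,\gamma_s(y-x)\,dy\,dx\Big| . \tag{4}$$
For a fixed key, Alice's hash partitions $E$ into at most $2^b$ sets $E_a$. So on $E\times E'$, the function $\varphi$ is an average over keys of functions $\sum_a1_{E_a}(x)\phi_a(y)$ with $|\phi_a|\le1$. By Hölder's inequality, the double integral for each such function has modulus at most
$$\|K_s\|_{p\to p}\,|E'|^{1/q}\sum_a|E_a|^{1/p}\le\|K_s\|_{p\to p}\,2^{(b+1)/q}\,|E| .$$
Since $2^b=e^{NR}$ and $q>2$, Proposition 1 gives
$$F(s)\le\sqrt2\,\exp\Big(\frac N2\big[R-\operatorname{arsinh}(\cos\theta\sinh R)\big]\Big),\qquad\theta=\arg s. \tag{5}$$
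By continuity, (5) holds for all $s\ne0$ with $\operatorname{Re}s\ge0$.

*Step 2: a function on the disc.* Put $\lambda=D^2/(N(1+\cosh R))$, and define
$$s(u)=\lambda\,\frac{1-u^2}{2u},\qquad J(u)=\frac{1+u^2-2u\cosh R}{1-u^2},$$
$$\Phi(u)=\big(\pi\lambda(1-u^2)\big)^{-N/2}\;I\big(1/s(u)\big)\;e^{-N(R+J(u))/2}.$$
Since $1/s(u)$ is holomorphic in the unit disc, so is $\Phi$. It is continuous on the closed disc except possibly at $\pm1$. For $u\ne0,\pm1$, direct computation gives
$$|\Phi(u)|=F(s(u))\,\exp\Big(-\frac N2\big[R+\ln|u|+\operatorname{Re}J(u)\big]\Big), \tag{6}$$
$$\operatorname{Re}J(u)=\frac{(1-|u|^2)\,(1+|u|^2-2\cosh R\,\operatorname{Re}u)}{|1-u^2|^2}.$$
Let
$$\Omega=\{u:\ |u|<1,\ \ 1+|u|^2>2\cosh R\,\operatorname{Re}u\}.$$
This region contains the interval $(0,e^{-R})$, and its closure does not contain $1$. On its boundary, apart from $-1$, we have $\operatorname{Re}J=0$.

*Step 3: the boundary of $\Omega$.* At a boundary point with $|u|=1$ and $u\neq-1$, the value $s(u)$ is purely imaginary and nonzero. Then (5) and (6) give $|\Phi(u)|\le\sqrt2$.

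At a boundary point inside the disc, write $u=e^{-\alpha-i\beta}$ with $\alpha>0$. The boundary equation becomes $\cosh\alpha=\cosh R\cos\beta$, and $s=\lambda\sinh(\alpha+i\beta)$. Hence
$$\operatorname{Re}s=\lambda\sinh\alpha\cos\beta>0,\qquad |s|=\lambda\sqrt{\cosh^2\alpha-\cos^2\beta}=\lambda\sinh R\cos\beta .$$
It follows that $\cos\theta\sinh R=\sinh\alpha$. So (5) reads $F(s)\le\sqrt2\,e^{N(R-\alpha)/2}$, and (6) again gives $|\Phi(u)|\le\sqrt2$.

Near $u=-1$ we have $\operatorname{Re}(1/s)\le0$. The support of $\bar\varphi$ then gives $|I(1/s)|\le C\,e^{-D^2\operatorname{Re}(1/s)/2}$, where $C$ is the volume of a ball of radius $D$. Also,
$$\frac{D^2}{N s(u)}+J(u)=\frac{1+u}{1-u}$$
has nonnegative real part. Hence $|\Phi(u)|=O(|1+u|^{-N/2})$ as $u\to-1$.

*Step 4: the maximum principle.* For $\eta>0$, the factor $\exp(-\eta(1+u)^{-1/2})$ has modulus at most $\exp(-\eta/\sqrt{2|1+u|})$ on the disc. Its product with $\Phi$ therefore tends to 0 at $-1$, and has modulus at most $\sqrt2$ on the rest of $\partial\Omega$. Applying the maximum principle and letting $\eta\to0$, we get $|\Phi|\le\sqrt2$ on $\Omega$.

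Finally take $u=e^{-\xi}\in\Omega$. Then $s(u)=\lambda\sinh\xi=r^2/N$, and
$$R+\ln u+J(u)=R-\xi+\frac{\cosh\xi-\cosh R}{\sinh\xi}=-\int_R^\xi\Big(1-\frac{\sinh t}{\sinh\xi}\Big)dt .$$
The result follows from (6). $\square$

**Theorem 1(a).** *For large $N$, each hash has at least $(\mathcal R(c)-\epsilon)N$ bits.*

**Proof.** We may assume $\epsilon<\mathcal R(c)$, and by symmetry we need only consider Alice. Suppose the claim fails for infinitely many $N$, and apply Theorem 2 with $T=1$ and $b=\lceil(\mathcal R(c)-\epsilon)N\rceil$.

Then $R$ tends to a positive limit smaller than $\ln\frac{c^2+1}{c^2-1}$. Since $\tanh(\frac12\ln\frac{c^2+1}{c^2-1})=c^{-2}$, the radius $r_0$ tends to a limit smaller than 1. Fix $r$ strictly between this limit and 1. The bound in Theorem 2 then tends to 0.

On the other hand, $\mathbb P(\|Z\|\le1)\to1$, and $\varphi\ge1/3$ at distances up to 1. So the expectation is at least $1/3-o(1)$, a contradiction. $\square$

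**Theorem 1(b).** *For suitable $C$ and large $N$, the protocol of Section 3 is a $(T,cT,\epsilon)$-estimator with the stated lengths.*

**Proof.** Take $T=1$, and write $r=\|x_1-x_2\|$ and $w_i=x_{1i}-x_{2i}$. Then $\frac1m\sum_i\|w_i\|^2=r^2$.

*Hiding.* Condition on $O$, and let $V_i=(a_i,p_i,t_i)$. The pair $(a_i,p_i)$ is uniform, because Alice chooses her point without looking at addresses or pads. Now condition further on the positions, priorities and addresses in $\Pi_i$. Each entry of $t_i$ is either fresh or contains a pad used in no other entry. So $t_i$ is uniform for every value of $\sigma_i$. The blocks are independent given the shares, so each hash is uniform.

Under this conditioning there are two cases.

- Alice's pad is not used in the table. Then $(p_i,t_i)$ is uniform for every value of $\sigma_i$.
- Her pad is used, so that $p_i=t_i[a_i]-v_i(z)-\sigma_i$ for her point $z$. Then $(p_i,t_i)$ is uniform if $\sigma_i$ is uniform.

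Thus $V_i$ is uniform when $\sigma_i$ is uniform. If $\|w_i\|>D$, the balls are disjoint by (1) and only the first case occurs. Then $V_i$ is uniform for every fixed $\sigma_i$.

If $r>D$, some block $j$ has $\|w_j\|>D$. Then $V_j$ is uniform and independent of all the shares and the other blocks. The shares $\sigma_i$ with $i\ne j$ are independent and uniform. Hence $(V_1,\dots,V_m)$ is uniform, which proves property 1.

Given $O$, the distribution of the hashes depends only on the numbers $\|w_i\|$, because the Poisson processes are invariant under isometries. The joint distribution of these numbers depends only on $r$. This proves property 2.

*Accuracy.* If $r>D$, then $S$ is uniform, and Charlie outputs *far* with probability $1-O(N^{-1/2})$.

Let $r\le1$. Using (1), fix $\eta>0$ with $3\eta<\rho_2^2-\rho_1^2-1$ and $4\eta\le\epsilon^2$. In block $i$, Alice finds a point except with probability $e^{-N}$. That point is $z_i=x_{1i}+e_i$, with $e_i$ uniform in the ball of radius $\rho_1$ and independent of $O$. We have
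$$\|z_i-x_{2i}\|^2=\|w_i\|^2+2\langle w_i,e_i\rangle+\|e_i\|^2 .$$
The three terms are within $\eta$ of $r^2$, $0$ and $\rho_1^2$ respectively, except with probability $O(e^{-\kappa d})$, where $\kappa=\kappa(c,\epsilon)>0$. For the first two terms this is the standard concentration of projections of a random unit vector [21]. For the third it follows from $\mathbb P(\|e_i\|\le t\rho_1)=t^d$. When all three estimates hold, $z_i$ lies in Bob's ball.

Bob's ball contains $Ne^{dR}$ points on average. So the probability that another of them has address $a_i$ is at most $Ne^{dR}/L\le N^{-2}$.

Take $C\ge2/\kappa$. By a union bound, all $m\le N$ blocks succeed with probability $1-O(1/N)$. Then the pads and shares cancel and $S=v_1(z_1)$. The square of the output is within $3\eta+O(N^{-1/2})\le\epsilon^2$ of $r^2$, so the output is within $\epsilon$ of $r$.

*Length.* Alice sends
$$\lceil m\log_2(LN)\rceil\le \frac{(R+4/C+o(1))\,N}{\ln2}$$
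bits. If also $C\ge16/\epsilon$, this is at most $(\mathcal R(c)+\epsilon)N$ for large $N$. Bob sends $\lceil mL\log_2N\rceil=N^{O_{c,\epsilon}(1)}$ bits. $\square$

**Proposition 2.** *The protocol of Section 4.1 is a $(1,c,\epsilon)$-estimator when $\max(M_0,k^2N/c^2)\le M\le N$.*

**Proof.** At most $2^M\binom{5M}{M}\le2^{6M}$ vectors have Lee weight at most $4M$. For a uniformly random $H$, each of the two requirements in (2) therefore fails with probability at most $2^{6M}k^{-M/2}\le2^{-M}$. So $H$ exists, and by (2) it is surjective.

*Hiding.* Put $z=x_1-x_2$ and $r=\|z\|$. Given $A$, the vector $Q_{k,A,U}(x_2)$ is uniform and independent of the fractional part $V$ of $Ax_2+U$, which is uniform on $[0,1)^M$. Also,
$$\Delta:=Q_{k,A,U}(x_1)-Q_{k,A,U}(x_2)=\lfloor Az+V\rfloor\bmod k .$$
So Bob's hash is uniform and independent of the difference $H\Delta$, whose distribution depends only on $r$. For properties 1 and 2 it remains to show that $H\Delta$ is uniform when $r>c$.

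Consider a nontrivial character of $H\Delta$. It has the form $e^{2\pi i\langle v,\Delta\rangle/k}$, with $v=H^\top w$ and $w\ne0$. As a function of real $t$, the expectation $\mathbb E\,e^{2\pi i v_j\lfloor t+V_j\rfloor/k}$ interpolates linearly between its values at the integers. Poisson summation gives the absolutely convergent expansion
$$\mathbb E\,e^{2\pi i v_j\lfloor t+V_j\rfloor/k}=\sum_{\nu\in v_j/k+\mathbb Z}\Big(\frac{\sin\pi\nu}{\pi\nu}\Big)^2e^{2\pi i\nu t}.$$
Hence the expectation of the character is an absolutely convergent combination of the numbers $\mathbb E\,e^{2\pi i\langle A^\top\nu,z\rangle}$, with $\nu\in v/k+\mathbb Z^M$.

By (2), each such $\nu$ satisfies $\|\nu\|\ge\|\nu\|_1/\sqrt M\ge4\sqrt M/k$. Since $Y$ is rotation invariant, $A^\top\nu$ is distributed as $\sqrt{2\pi/(5N)}\,\|\nu\|\,Y$. So each of these numbers is the characteristic function of $Y$ at a point of norm at least
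$$2\pi\sqrt{\frac{2\pi}{5N}}\cdot\frac{4\sqrt M}{k}\cdot c\ \ge\ 8\pi>2 .$$
They all vanish, and $H\Delta$ is uniform. In this case Charlie finds a vector of small weight with probability at most $2^{6M}k^{-M/2}\le2^{-M}$.

*Accuracy.* Let $t=\|x\|^2$, where $x$ has density proportional to $g^2$, so that $t\sim\operatorname{Beta}(N/2,2N+1)$. Plancherel's theorem, applied to the Laplacian of $g$, gives
$$\mathbb E\Big(\frac{\|Y\|^2}{N^2}-\frac54\Big)^2=\mathbb E\Big(\frac2{1-t}-\frac{4(1-1/N)\,t}{(1-t)^2}-\frac54\Big)^2 .$$
As $N\to\infty$, we have $t\to1/5$ in probability while $\mathbb E(1-t)^{-8}$ stays bounded. So the right side tends to 0.

The vector $Pz$ is distributed as $r(G_1,\dots,G_M)/\|G\|$, with $G\sim\mathcal N(0,I_N)$. Therefore $Az$ is distributed as $\beta r\,(G_1,\dots,G_M)$, where the random factor $\beta$ tends to $\sqrt{\pi/2}$ in probability.

Given $A$, the coordinates of $\Delta$ are independent, and the expected Lee weight of the $j$th is $\ell((Az)_j)$. Here $\ell$ is the linear interpolation of the Lee weight. It is 1-Lipschitz and satisfies $0\le\ell(t)\le|t|$, with $\ell(t)=|t|$ for $|t|\le(k-1)/2$. Since $\mathbb E|\sqrt{\pi/2}\,G_1|=1$, we can choose $k$ so that
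$$\big|\mathbb E\,\ell\big(\sqrt{\pi/2}\,rG_1\big)-r\big|\le\epsilon/2\qquad\text{for all } r\le1 .$$

Now let $r\le1$ and $N\ge M\ge M_0$, with $M_0$ large. By the Lipschitz property and Chebyshev's inequality, the Lee weight of $\Delta$ divided by $M$ is within $\epsilon$ of $r$ with probability at least $1-\epsilon$. In that event $\Delta$ has weight at most $2M$. By (2) it is the only such vector with syndrome $H\Delta$, so Charlie recovers it. $\square$

**Proposition 3.** *The protocol of Section 4.2 is a $(1,1+\epsilon,\epsilon)$-estimator with $O_\epsilon(N)$ bits.*

**Proof.** The map $t\mapsto\min(1,|t|)$ is 1-Lipschitz and vanishes at 0. By symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12], the supremum in (3), before conditioning, has expectation at most
$$4D\,\mathbb E\Big\|\frac1M\sum_i a_i\Big\|\le4D\sqrt{N/M}<1/B .$$
So (3) has positive probability. For large $B$ we have $\tau>M$. A uniformly random $H$ has some set of $\tau$ columns of rank below $\tau-M$ with probability at most $2^nk^{-M}\le2^{-n}$. So $H$ exists.

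Let $r=\|x_1-x_2\|$, and let $\mathcal S$ be the set of indices $(i,j)$ at which the arguments of $f_{ij}$ differ for $x_1$ and $x_2$. The distribution of $\mathcal S$ depends only on $r$, because the dithers are uniform and (3) is rotation invariant. Given $\mathcal S$, each hash is uniform and independent of the difference of the hashes. That difference is uniform on the span of the columns indexed by $\mathcal S$. This gives property 2.

For each $i$, the number of $j$ with $(i,j)\in\mathcal S$ is within 1 of $B\min(1,|\langle a_i,x_1-x_2\rangle|)$. By (3), $|\mathcal S|$ is therefore within $2M$ of $n\psi(r)$ when $r\le D$. The sum in (3) is nondecreasing along rays, so $|\mathcal S|\ge\tau$ for every key when $r>D$. In that case the columns span the whole space, which gives property 1.

Put $s_0=\min(|\mathcal S|,\tau)$, so that $|s_0-n\psi(\min(r,D))|\le2M$. We have $W\le s_0$, and the columns in $\mathcal S$ have rank at least $s_0-M$. At most $2^nk^{s_0-2M}$ vectors lie in the span of some $s_0-2M$ columns. Hence
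$$\mathbb P(W\le s_0-2M\mid\mathcal S)\le2^nk^{-M}\le2^{-n}.$$
So $|W/n-\psi(\min(r,D))|\le4/B$ with probability at least $1-2^{-n}$.

The function $\psi$ is continuous and strictly increasing. For $B$ large in terms of $\epsilon$, it follows that $|\hat r-\min(r,D)|\le\epsilon/3$ with probability at least $1-\epsilon$. This gives property 3. The length is at most $\lceil n\log_2k\rceil=O_\epsilon(N)$. $\square$

**Theorem 3.** *(a) Interactive protocols need $b\ge N/(7c^2)-5$. (b) For $c\ge1+\epsilon$, equal hash functions with $O_\epsilon(1+N/c^2)$ bits suffice.*

**Proof.** (a) Regard Bob and Charlie as one party, and define $\varphi$ and $F$ as in the proof of Theorem 2. For fixed randomness, the transcripts partition $E\times E'$ into at most $2^b$ rectangles $E_a\times E'_a$. On each of them the output depends only on Bob's signal. Since $\|K_s\|_{2\to2}\le1$, and since
$$\sum_a\sqrt{|E_a||E'_a|}\le\sqrt{2^b|E||E'|}$$
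by the Cauchy–Schwarz inequality, (4) gives $F(s)\le2^{(b+1)/2}$ for $\operatorname{Re}s>0$. By continuity the same holds for nonzero imaginary $s$.

Form $\Phi$ as before, but with $R$ replaced by 0. Then $\lambda=D^2/(2N)$, $J(u)=(1-u)/(1+u)$, and $\Omega$ is the whole disc. By (6), $|\Phi|\le2^{(b+1)/2}$ on the unit circle apart from $\pm1$. Near $-1$ the earlier estimate applies. Near $1$ we have $\operatorname{Re}s\ge0$, so $\Phi$ is bounded there by (6). Step 4, with the additional factor $\exp(-\eta(1-u)^{-1/2})$, now gives for every $\xi>0$
$$F(\lambda\sinh\xi)\le2^{(b+1)/2}\,e^{-N(\xi-\tanh(\xi/2))/2}\le2^{(b+1)/2}\,e^{-N\xi/4}.$$

Take $\lambda\sinh\xi=T^2/(8N)$. Then $\sinh\xi=1/(4c^2)$, so $\xi\ge1/(5c^2)$. By Markov's inequality, Gaussian noise with this variance per coordinate has norm at most $T$ with probability at least $7/8$. We have $\varphi\ge1/3$ at such distances and $\varphi\ge-1/3$ everywhere, so $F(\lambda\sinh\xi)\ge1/4$. Therefore
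$$b+5\ge\frac{N}{10c^2\ln2}\ge\frac N{7c^2}.$$

(b) Take $k$ and $M_0$ from Proposition 2, and let $M$ be the least even integer with $M\ge\max(M_0,k^2N/c^2)$. If $M\le N$, use Proposition 2. Otherwise use Proposition 3, noting that an estimator for one hiding radius is also an estimator for any larger radius. In both cases the length is $O_\epsilon(M)=O_\epsilon(1+N/c^2)$. $\square$

## References

[1] A. Jimenez and B. Raj, "Privacy preserving distance computation using somewhat-trusted third parties." arXiv:1609.05178, 2016.

[2] A. Jimenez, B. Raj, J. Portelo and I. Trancoso, "Secure modular hashing." Proceedings of WIFS, 2015.

[3] P. T. Boufounos and S. Rane, "Secure binary embeddings for privacy preserving nearest neighbors." Proceedings of WIFS, 2011.

[4] P. T. Boufounos, S. Rane and H. Mansour, "Representation and coding of signal geometry." arXiv:1512.07636, 2015.

[5] M. S. Riazi, B. Chen, A. Shrivastava, D. Wallach and F. Koushanfar, "Sub-linear privacy-preserving near-neighbor search." arXiv:1612.01835, 2016.

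[6] M. Aumüller, T. Christiani, R. Pagh and F. Silvestri, "Distance-sensitive hashing." arXiv:1703.07867, 2017.

[7] P. Indyk and D. Woodruff, "Polylogarithmic private approximations and efficient matching." Proceedings of TCC, 2006.

[8] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation." Proceedings of STOC, 1994.

[9] D. Data, V. M. Prabhakaran and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation." arXiv:1512.07735, 2015.

[10] I. J. Schoenberg, "Metric spaces and completely monotone functions." Annals of Mathematics, Vol. 39, 1938.

[11] W. Ehm, T. Gneiting and D. Richards, "Convolution roots of radial positive definite functions with compact support." Transactions of the AMS, Vol. 356, 2004.

[12] F. B. Weissler, "Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup." Journal of Functional Analysis, Vol. 32, 1979.

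[13] J. B. Epperson, "The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel." Journal of Functional Analysis, Vol. 87, 1989.

[14] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers." Inventiones Mathematicae, Vol. 102, pp. 179–208, 1990.

[15] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder." IEEE Transactions on Information Theory, Vol. 22, 1976.

[16] A. Andoni and P. Indyk, "Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions." Proceedings of FOCS, 2006.

[17] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources." IEEE Transactions on Information Theory, Vol. 25, 1979.

[18] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, "Fuzzy extractors: how to generate strong keys from biometrics and other noisy data." SIAM Journal on Computing, Vol. 38, 2008.

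[19] L. Schuchman, "Dither signals and their effect on quantization noise." IEEE Transactions on Communication Technology, Vol. 12, 1964.

[20] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations." Discrete & Computational Geometry, Vol. 51, 2014.

[21] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss." Random Structures & Algorithms, Vol. 22, 2003.

[22] M. Ledoux and M. Talagrand, "Probability in Banach Spaces." Springer, 1991.
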